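\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bk}{{\bm{k}}}

\begin{document}

\title{The cost of unknown margins in testing the equality of two copulas:\\ sharp rates and a rate-optimal Bernstein test}
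\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples of comparable size $n$ are drawn from $d$-variate distributions with unknown continuous margins. We determine, up to constant factors, the smallest difference between their copulas that can be detected uniformly when this difference has a density of Besov smoothness $s>0$. If nothing else is assumed about the copulas, the minimax separation rate in total variation is $n^{-2s/(4s+\max\{d,4\})}+n^{-3s/(4s+2d)}$. Not knowing the margins then costs a power of $n$ in dimensions two and three, for every $s$, and only a constant factor in higher dimensions. If both copulas have bounded densities of smoothness $t\in[0,s]$, the rate in $L^2$ is $n^{-2s/(4s+d_*)}$, where $d_*=\max\{d,4(1-t)\}$. This rate is attained by a test based on Bernstein polynomials of order proportional to $n^{4/(4s+d_*)}$, which keeps its level for every copula and every sample size. A version that uses neither $s$ nor $t$ loses at most a power of $\log\log n$.
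\end{abstract}

\noindent\textbf{Keywords:} Bernstein copula density, minimax separation rate, randomization test, two-sample problem, unknown margins

\section{Introduction}\label{sec:intro}

A copula describes how the coordinates of a random vector depend on each other once their individual distributions have been removed. Asking whether two populations share a copula is thus a two-sample problem in which $2d$ distribution functions are nuisance parameters. Tests have been built from the empirical copula by \citet{RS09} and \citet{Seo21}, from Legendre coefficients by \citet{NP24}, from pattern frequencies by \citet{BG25}, and from the empirical Bernstein copula by \citet{LB23}. These works provide limit distributions and consistency, but they do not determine how small a difference the best test can detect. \citet{LB23} leave two related questions open: which Bernstein order should be used, and what can be done about the loss of power as the dimension grows.

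With known margins, the problem is one of ordinary homogeneity testing. The optimal separation rate in $L^2$ for smoothness $s$ is then $n^{-2s/(4s+d)}$; see \citet{Ing87}, \citet{BT06} and \citet{KBW22}. An important feature of that theory is that only the \emph{difference} of the two densities has to be smooth, while the densities themselves need only be bounded \citep{FLR13,Sch23}. For the total variation distance and arbitrary discrete distributions, the optimal sample size was found by \citet{CDVV14}. The closest work on copulas is that of \citet{GT11}. They obtain adaptive minimax rates for bivariate goodness-of-fit testing over Besov balls, and they indicate without proof that the tools of homogeneity testing also cover two samples. Since margins can be estimated at the rate $n^{-1/2}$, one might expect that they never affect a slower, nonparametric rate.

We show that this expectation is wrong, and we find the correct rates without logarithmic gaps. When the difference has smoothness $s$ and the two copulas are otherwise arbitrary, the minimax rate in total variation for samples of comparable size is
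\[
n^{-2s/(4s+\max\{d,4\})}+n^{-3s/(4s+2d)} .
\]
When the copulas have bounded densities of smoothness $t\le s$, the rate in $L^2$ is the classical one with $d$ replaced by $\max\{d,4(1-t)\}$.

The number four has a simple origin. At resolution $1/J$, sampling noise contributes $J^{d/2}/n$ to an estimated squared distance. An error of size $n^{-1/2}$ in a margin displaces whatever fine structure the two copulas have in common, and this contributes up to $J^2/n$. The second term dominates when $d<4$. We prove that no test can avoid it.

Two tests give the upper bounds. The first compares Bernstein density estimators computed in small blocks and is calibrated by changing signs. Its level is guaranteed in finite samples, and its analysis yields a rate-optimal Bernstein order. The second handles copulas with singular parts or unbounded densities. When it uses more cells than observations, it also realigns the two samples by minimizing over the possible errors in the margins.

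Section~\ref{sec:problem} states the minimax rates and the lower bounds. The two tests are the subject of Sections~\ref{sec:bern} and~\ref{sec:align}. Section~\ref{sec:comp} compares the rates with those of the statistics of \citet{LB23}. All proofs are in the Appendix.

\section{Testing problem}\label{sec:problem}

\subsection{Independent samples}

Let $d\ge2$, and let $\bm X_1,\dots,\bm X_{n_1}$ and $\bm Y_1,\dots,\bm Y_{n_2}$ be independent random samples in $\RR^d$. Their margins $F_1,\dots,F_d$ and $G_1,\dots,G_d$ are continuous, and their copulas are $C$ and $D$. We use the same letter for a copula and for its measure. The vectors $\bm U_i=(F_\ell(X_{i\ell}))_\ell$ and $\bm V_i=(G_\ell(Y_{i\ell}))_\ell$ are not observed. Put $n=\min(n_1,n_2)$. The null hypothesis is
\[
\mathscr H_0: C=D .
\]

For $s>0$ and $p\in\{1,2\}$, smoothness is measured by the norm of the Besov space $B^s_{p,\infty}([0,1]^d)$,
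\[
\|f\|_{s,p}=\|f\|_p+\sup_{\bm z\ne0}|\bm z|^{-s}\bigl\|\Delta_{\bm z}^{\lfloor s\rfloor+1}f\bigr\|_p ,
\]
where $\Delta^r_{\bm z}$ is the $r$th forward difference with step $\bm z$, taken where it is defined. We set $\|f\|_{0,2}=\|f\|_2$. Fix $s>0$, $t\in[0,s]$ and $L>1$.

\begin{assumption}\label{ass:diff}
The signed measure $C-D$ has a density $\delta$ with $\|\delta\|_{s,p}\le L$.
\end{assumption}

\begin{assumption}\label{ass:dens}
The copulas have densities $f_C,f_D\le L$, with $\|f_C\|_{t,2}\le L$ and $\|f_D\|_{t,2}\le L$.
\end{assumption}

For $t=0$, Assumption~\ref{ass:dens} asks only for bounded densities. We consider the alternatives
\begin{align*}
\cA_1(\rho)&=\{(C,D):\text{Assumption~\ref{ass:diff} holds with }p=1,\ \|\delta\|_1\ge\rho\},\\
\cA_2(\rho)&=\{(C,D):\text{Assumptions~\ref{ass:diff} and~\ref{ass:dens} hold with }p=2,\ \|\delta\|_2\ge\rho\}.
\end{align*}
Note that $\|\delta\|_1$ is twice the total variation distance between $C$ and $D$. The copulas in $\cA_1(\rho)$ need have neither densities nor continuous partial derivatives.

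Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ for \emph{all} copulas $C=D$ and all continuous margins. Let $\rho_p^*$ be the infimum of those $\rho$ for which some test of level $\alpha$ has power at least $1-\beta$ on $\cA_p(\rho)$, whatever the margins. Tests are not required to be based on ranks. Let $\rho_p^\circ\le\rho_p^*$ be the same quantity when the margins are known.

The symbols $\lesssim$ and $\asymp$ denote bounds that hold for all large $n$, with constants depending only on $d,s,t,L,\alpha,\beta$ and, where one is assumed, on the bound for $\max(n_1,n_2)/n$.

\begin{theorem}\label{thm:TV}
Suppose that $\max(n_1,n_2)/n$ is bounded. For every $d\ge2$ and $s>0$,
\begin{equation}\label{eq:TVrate}
\rho_1^*\asymp r_n:=n^{-2s/(4s+\max\{d,4\})}+n^{-3s/(4s+2d)} .
\end{equation}
With known margins, $\rho_1^\circ\lesssim n^{-2s/(4s+d)}+n^{-3s/(4s+2d)}$, and this is the exact order if $d\ge3$.
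\end{theorem}

For $d\in\{2,3\}$, this gives $\rho_1^*\asymp n^{-s/(2s+2)}$, and $\rho_1^*/\rho_1^\circ$ grows at least like a positive power of $n$, however large $s$ is. For $d\ge4$, the ratio is bounded. The next theorem shows how smoothness of the individual copulas reduces the cost.

\begin{theorem}\label{thm:L2}
Let $d_*=\max\{d,4(1-t)\}$. For every $d\ge2$, $s>0$ and $t\in[0,s]$, with no condition on $n_1/n_2$,
\[
\rho_2^*\asymp n^{-2s/(4s+d_*)},\qquad \rho_2^\circ\asymp n^{-2s/(4s+d)} .
\]
In particular, $\rho_2^*\asymp\rho_2^\circ$ if and only if $t\ge1-d/4$.
\end{theorem}

The loss comes from the following pair of copulas. For $|\varepsilon|<1$, the function $\phi_\varepsilon(u)=u+\varepsilon\sin(2\pi u)/(2\pi)$ is a distribution function on $[0,1]$. For an integer $\omega\ge1$ and $0<b<1$, put
\begin{equation}\label{eq:pair}
f_D(\bu)=1+b\sin(2\pi\omega u_1)(1-2u_2),\qquad
f_C(\bu)=1+b\sin\{2\pi\omega\phi_\varepsilon(u_1)\}(1-2u_2).
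\end{equation}
When $\omega\varepsilon$ is small, these copula densities differ by about $b\omega\varepsilon$. Yet the distribution with copula $D$, first margin $\phi_\varepsilon$ and other margins uniform has density $\phi_\varepsilon'(u_1)f_C(\bu)$, which differs from $f_C$ by only about $\varepsilon$.

\begin{lemma}\label{lem:margin}
One has $\rho_2^*\gtrsim n^{-2s/(4s+4(1-t))}$ and $\rho_1^*\gtrsim n^{-2s/(4s+4)}$. These bounds remain true if the distribution of the larger sample is known and the only unknown margin of the other sample belongs to the family $\{\phi_\varepsilon\}$.
\end{lemma}

The other lower bounds already hold with known margins. Part (i) below follows from the argument of \citet{Ing87}. Part (ii) uses the heavy and light cells of discrete closeness testing \citep{Val11,CDVV14,DK16}. The added difficulty is to keep the margins exactly uniform without revealing which cells are heavy.

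\begin{lemma}\label{lem:known}
\begin{enumerate}[label=(\roman*)]
\item For $p=1,2$, one has $\rho_p^\circ\gtrsim n^{-2s/(4s+d)}$.
\item If $d\ge3$, $4s<d$ and $\max(n_1,n_2)/n$ is bounded, then $\rho_1^\circ\gtrsim n^{-3s/(4s+2d)}$.
\end{enumerate}
\end{lemma}

\begin{remark}
The null copulas in the lower bounds for $p=2$ satisfy Assumption~\ref{ass:dens}. Theorem~\ref{thm:L2} is therefore unchanged if the level is required only for such copulas.
\end{remark}

\subsection{Paired samples}

Suppose that $n$ independent copies of $(\bm X,\bm Y)$ are observed, with arbitrary unknown dependence between $\bm X$ and $\bm Y$. Keeping $\bm X$ from one half of the pairs and $\bm Y$ from the other half produces two independent samples. Conversely, independence of $\bm X$ and $\bm Y$ is a special case of the paired model. Theorems~\ref{thm:TV} and~\ref{thm:L2} thus hold in that model too.

\section{Bernstein test with sign multipliers}\label{sec:bern}

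Let $P_{k,m}(u)=\binom mk u^k(1-u)^{m-k}$, and let $e_{k,m}=(m+1)P_{k,m}$ be the density of the $\textsf{beta}(k+1,m+1-k)$ distribution. Given an order $m\ge1$, form $N=\lfloor n/((d+1)m)\rfloor$ disjoint blocks of $(d+1)m$ observations in each sample. Divide every block into groups $0,1,\dots,d$ of size $m$.

For observation $i$ of group $0$, let $K_{i\ell}\in\{0,\dots,m\}$ be the number of observations of group $\ell$ whose $\ell$th coordinate does not exceed its own. These counts are placements in the sense of \citet{OW82}. The block yields the estimator
\begin{equation}\label{eq:est}
\widehat f(\bu)=\frac1m\sum_{i=1}^m\prod_{\ell=1}^d e_{K_{i\ell},m}(u_\ell),
\end{equation}
a split-sample version of the Bernstein copula density estimator of \citet{SS04}. Because each coordinate has its own reference group, $\EE\widehat f$ is linear in the copula.

Let $Z_a$ be the difference between the estimators from the $a$th blocks of the two samples. For $\bm\xi\in\{-1,1\}^N$, define
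\[
Q_m(\bm\xi)=\sum_{a\ne b}\xi_a\xi_b\int_{[0,1]^d}Z_a(\bu)Z_b(\bu)\dd\bu,
\qquad
\widehat p_m=2^{-N}\#\{\bm\xi:Q_m(\bm\xi)\ge Q_m(\bm 1)\},
\]
with $\widehat p_m=1$ if $N<2$. No numerical integration is needed, since
\[
\int_0^1e_{k,m}e_{l,m}=\frac{(m+1)^2}{2m+1}\binom mk\binom ml\Big/\binom{2m}{k+l}.
\]
Sign changes of blockwise estimators are used by \citet{CRS17}. The calibration of a quadratic statistic by random signs, and its aggregation over resolutions, follow \citet{FLR13} and \citet{Sch23}.

\begin{proposition}\label{prop:level}
If $C=D$, then $\PP(\widehat p_m\le\alpha)\le\alpha$ for every $\alpha\in(0,1)$, all $m,n_1,n_2$ and all continuous margins. The same holds for $(H+1)^{-1}[1+\#\{h\le H:Q_m(\bm\xi^{(h)})\ge Q_m(\bm 1)\}]$, where the $\bm\xi^{(h)}$ are independent uniform sign vectors.
\end{proposition}

The power depends on the first two moments of $\widehat f$. Let
\[
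\cM_mg=\sum_{k=0}^me_{k,m}\int_0^1P_{k,m}\,g
\]
be the Bernstein--Durrmeyer operator, and let $\|\cdot\|_\HS$ be the Hilbert--Schmidt norm of operators on $L^2([0,1]^d)$.

\begin{lemma}\label{lem:cov}
If the copula density $f$ satisfies the bounds of Assumption~\ref{ass:dens}, then for all $m\ge1$,
\[
\EE\widehat f=\cM_m^{\otimes d}f,\qquad \|\operatorname{Cov}(\widehat f)\|_\HS\le A\,m^{d_*/4-1},
\]
where $A$ depends only on $d,t,L$.
\end{lemma}

\begin{theorem}\label{thm:bern}
Let $x=\log(e/\alpha)$. There is a constant $A$, depending only on $d,s,t,L,\beta$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $1\le m\le n/(Ax)$, the test that rejects when $\widehat p_m\le\alpha$ has power at least $1-\beta$ on $\cA_2(\rho)$ whenever
\[
\rho^2\ge A\Bigl(m^{-s}+\frac{x\,m^{d_*/4}}{n}\Bigr).
\]
\item With $m=\lfloor n^{4/(4s+d_*)}/(Ax)\rfloor$, this test attains the rate $n^{-2s/(4s+d_*)}$.
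\item Let $j_n=\lfloor\log_2n\rfloor$, and reject when $\min_{1\le j\le j_n}\widehat p_{2^j}\le\alpha/j_n$. This test has level $\alpha$, does not depend on $(s,t,L)$, and attains the rate $(\log\log n/n)^{2s/(4s+d_*)}$ for every $s>0$, $t\in[0,s]$ and $L>1$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $t=0$ and $d\le4$, the order in (ii) is proportional to $n^{1/(s+1)}$. For $t\ge1-d/4$, it is proportional to $n^{4/(4s+d)}$. It is proportional to $n$ only when $t=s\le1-d/4$.
\end{remark}

\section{Alignment method}\label{sec:align}

For arbitrary copulas, regions of large mass must be given less weight. We estimate the weights from part of the data, as in the flattening method of \citet{DK16}. When there are more cells than observations, the errors in the margins can still dominate the weighted statistic. We remove their effect by minimizing over corrections to the margins, much as shifts are minimized out in tests for curve registration \citep{Col12}. The corrections are functions here, and the main point is that the minimization does not increase the order of the noise.

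Split each sample into parts $0,1,2,3$ of size $\nu=\lfloor n/4\rfloor$. For an observation in parts $1$--$3$, let $K_\ell\in\{0,\dots,\nu\}$ be the placement of its $\ell$th coordinate in part $0$ of the same sample. A \emph{correction} is a family $\theta=(\theta_{1\ell},\theta_{2\ell})_{\ell\le d}$ of real functions on $\{0,\dots,\nu\}$. The corrected pseudo-observations of the first sample are
\[
\widehat U^\theta_\ell=\frac{K_\ell}{\nu+1}+\theta_{1\ell}(K_\ell),
\]
and $\widehat{\bm V}{}^\theta$ is defined from $\theta_{2\ell}$ in the same way.

Let $J=\lceil r_n^{-1/s}\rceil$, with $r_n$ as in \eqref{eq:TVrate}, and let $M=(J+1)^d$. Fix a nonnegative $q\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}q(\cdot-j)=1$. For $\bk\in\{0,\dots,J\}^d$, put $q_\bk(\bu)=\prod_\ell q(Ju_\ell-k_\ell)$ and
\[
w_\bk=\Bigl(\frac1{\nu\wedge M}+\frac{N_\bk}{\nu}\Bigr)^{-1}.
\]
Here $N_\bk$ counts the uncorrected pseudo-observations, from part $1$ of both samples, within distance $3/J$ of $\bk/J$ in the maximum norm. For $a=2,3$, let $\Delta^{(a)}_\bk(\theta)$ be the average of $q_\bk(\widehat{\bm U}{}^\theta)$ minus the average of $q_\bk(\widehat{\bm V}{}^\theta)$ over part $a$. Define
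\[
W(\theta)=\sum_\bk w_\bk\,\Delta_\bk^{(2)}(\theta)\,\Delta_\bk^{(3)}(\theta).
\]

For a function $\vartheta$ on $\{0,\dots,\nu\}$ and an integer $r\in(-(\nu+1)/2,(\nu+1)/2]$, write $\widehat\vartheta(r)=(\nu+1)^{-1}\sum_j\vartheta(j)e^{-2\pi\mathrm irj/(\nu+1)}$. Let $\Theta_B$ be the set of corrections all of whose components satisfy
\begin{equation}\label{eq:Theta}
\max_j|\vartheta(j)|\le\frac B{\sqrt\nu},\qquad\sum_r(1+|r|)\,|\widehat\vartheta(r)|^2\le\frac{B^2\log\nu}{\nu}.
\end{equation}
Finally, set
\[
(\Theta,\tau)=\begin{cases}\bigl(\{0\},\ (\sqrt M+J^2)/\nu\bigr)&\text{if }M\le\nu,\\[2pt] \bigl(\Theta_B,\ \nu^{-1/2}\bigr)&\text{if }M>\nu.\end{cases}
\]

\begin{theorem}\label{thm:align}
There are constants $B,A_1,A_2,n_0$, depending only on $d,s,L,\alpha,\beta$ and $q$, such that for $n\ge n_0$ the test that rejects when $\min_{\theta\in\Theta}W(\theta)>A_1\tau$ has level $\alpha$ and has power at least $1-\beta$ on $\cA_1(A_2r_n)$.
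\end{theorem}

\section{Comparison with tests based on the empirical Bernstein copula}\label{sec:comp}

Let $C_{n_1,m_1}$ and $D_{n_2,m_2}$ be the Bernstein polynomials of the two empirical copulas, and let $\mathbb F_n=\{n_1n_2/(n_1+n_2)\}^{1/2}(C_{n_1,m_1}-D_{n_2,m_2})$. The statistics of \citet{LB23} are $\sup|\mathbb F_n|$ and the integrals of $\mathbb F_n^2$ with respect to Lebesgue measure and to the pooled estimator $(n_1C_{n_1,m_1}+n_2D_{n_2,m_2})/(n_1+n_2)$. Write $\Pi$ for the independence copula.

\begin{proposition}\label{prop:comp}
Suppose that $n_1/(n_1+n_2)\to\lambda\in(0,1)$, that $m_1,m_2\to\infty$, and that $0<\rho_n=o(n^{-2s/(4s+4d)})$. There are pairs $(C^{(n)},\Pi)$, lying in $\cA_1(\rho_n)\cap\cA_2(\rho_n)$ for large $n$, along which the three statistics have the same limit distributions as under $C=D=\Pi$.
\end{proposition}

The exponent $2s/(4s+4d)$ is smaller than every exponent in Theorems~\ref{thm:TV} and~\ref{thm:L2}. Hence, for all $d$ and $s$, the tests above detect alternatives that leave the limit laws of these statistics unchanged, whichever diverging orders are used. This is a worst-case comparison and says nothing about power in a fixed smooth direction.

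\section{Concluding remarks}

We have found the minimax rates for comparing two copulas whose difference is smooth, and with them the exact range in which unknown margins matter. The deterioration with the dimension cannot be avoided on these classes. The additional cost of the margins, on the other hand, is confined to dimensions two and three.

The rates are sharp only up to constants, and we do not claim that the power of $\log\log n$ in Theorem~\ref{thm:bern}(iii) is optimal. For $d=2$ and $s<1/2$, we have not determined the exact order of the known-margin rate $\rho_1^\circ$. The test of Section~\ref{sec:align} is a theoretical construction, since it depends on $s$, has a conservative threshold and may involve a nonconvex minimization. We have not studied either test numerically.

\appendix
\section{Proofs of the main results}

We use three facts about $\|\cdot\|_{s,p}$, for $s>0$ and integers $J\ge1$, with constants depending only on $d$ and $s$.
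\begin{enumerate}[label=(B\arabic*)]
\item There is a polynomial $g$ of degree at most $J$ in each variable with $\|f-g\|_2\lesssim\|f\|_{s,2}J^{-s}$. This is Jackson's theorem; see \citet[Chapter 12]{DT87}.
\item There is a function $g$, equal to a polynomial of degree at most $\lfloor s\rfloor$ in each variable on each cube of the regular grid of mesh $1/J$, with $\|f-g\|_1\lesssim\|f\|_{s,1}J^{-s}$. This follows from Whitney's theorem; see \citet{DP88}.
\item If $\omega\ge1$ and the partial derivatives of $f$ of each order $j\le\lfloor s\rfloor+1$ are bounded by $a\omega^j$, then $\|f\|_{s,p}\lesssim a\omega^s$. Indeed, $|\Delta_{\bm z}^{\lfloor s\rfloor+1}f|\lesssim a\min(1,\omega|\bm z|)^{\lfloor s\rfloor+1}$.
\end{enumerate}
Each lower bound is proved by exhibiting a mixture of null distributions and a mixture of alternatives at total variation distance less than $1-\alpha-\beta$. In those proofs $\kappa>0$ is a small constant, on which the implied constants do not depend. By symmetry we assume $n_1=n$.

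\subsection{Proof of Lemma~\ref{lem:margin}}

In \eqref{eq:pair}, take
\[
\varepsilon=\kappa n^{-1/2},\qquad\omega=\lfloor n^{1/(2(s+1-t))}\rfloor,\qquad b=\kappa\omega^{-t}.
\]
Since $t\le s$, we have $\omega\varepsilon\le\kappa$. Moreover, $b\omega\varepsilon\asymp\kappa^2\omega^{-s}$. The identity $\phi_\varepsilon(1-u)=1-\phi_\varepsilon(u)$ gives $\int_0^1\sin(2\pi\omega\phi_\varepsilon)=0$, so $f_C$ and $f_D$ are copula densities. Their difference is
\[
\delta(\bu)=b(1-2u_2)\operatorname{Im}\bigl[e^{2\pi\mathrm i\omega u_1}\{e^{\mathrm i\omega\varepsilon\sin(2\pi u_1)}-1\}\bigr].
\]
The expression in braces and each of its derivatives are $O(\omega\varepsilon)$. By (B3), $\|\delta\|_{s,p}\lesssim\kappa^2$ and $\|f_C-1\|_{t,2}+\|f_D-1\|_{t,2}\lesssim\kappa$. Both assumptions therefore hold for small $\kappa$.

The imaginary part above is within $(\omega\varepsilon)^2/2$ of $\omega\varepsilon\sin(2\pi u_1)\cos(2\pi\omega u_1)$, and
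\[
\int_0^1|\sin(2\pi u)\cos(2\pi\omega u)|\dd u\ge\int_0^1\sin^2(2\pi u)\cos^2(2\pi\omega u)\dd u\ge\tfrac18 .
\]
For $\kappa\le1/8$, it follows that $\|\delta\|_2\ge\|\delta\|_1\ge b\omega\varepsilon/32\gtrsim\kappa^2n^{-s/(2(s+1-t))}$.

Let the second sample have density $f_D$ under both hypotheses. Under the alternative, let the first sample have density $f_C$. Under the null hypothesis, let it have density
\[
\phi_\varepsilon'(u_1)\,f_D(\phi_\varepsilon(u_1),u_2,\dots,u_d)=\{1+\varepsilon\cos(2\pi u_1)\}f_C(\bu),
\]
whose copula is $D$. The chi-square divergence between the two laws of the data is $(1+\varepsilon^2/2)^n-1\le e^{\kappa^2/2}-1$, which is small with $\kappa$. This proves the bound for $\rho_2^*$. The choice $t=0$ gives the bound for $\rho_1^*$.\qed

\subsection{Proof of Lemma~\ref{lem:known}}

Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $|\psi|\le1$. In this proof, the unit cube is divided into $M=J^d$ cells indexed by $\bk\in\{0,\dots,J-1\}^d$. For independent uniform signs $\sigma_\bk$, put
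\begin{equation}\label{eq:bumps}
\delta_\sigma=a\sum_\bk\sigma_\bk\psi_\bk,\qquad\psi_\bk(\bu)=\prod_\ell\psi(Ju_\ell-k_\ell),\qquad a=\kappa J^{-s}.
\end{equation}
The one-dimensional margins of $\delta_\sigma$ vanish. Also $\|\delta_\sigma\|_p\asymp a$, and $\|\delta_\sigma\|_{s,p}+\|\delta_\sigma\|_{t,2}\lesssim\kappa$ by (B3).

(i) Take $J=\lceil n^{2/(4s+d)}\rceil$ and $D=\Pi$, and compare $C=\Pi$ with $f_C=1+\delta_\sigma$. If $\sigma'$ is an independent copy of $\sigma$, the second moment of the likelihood ratio of the mixture is
\[
\EE\Bigl(1+\int\delta_\sigma\delta_{\sigma'}\Bigr)^n\le\{\cosh(na^2/M)\}^M\le\exp\{n^2a^4/(2M)\}\le e^{\kappa^4/2}.
\]
This is close to one for small $\kappa$.

(ii) Extra observations can be ignored, so we may take both sample sizes equal to the larger one, which we again call $n$. Let $J=\lceil n^{3/(4s+2d)}\rceil$ and $\lambda=n/M$. The conditions on $d$ and $s$ give
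\begin{equation}\label{eq:sparse}
\lambda\to0,\qquad J^2/n\to0,\qquad M\lambda^3a^4\le\kappa^4,\qquad M\lambda^2a^2\le\kappa^2\sqrt n .
\end{equation}

\emph{Step 1: the copulas.} Let the $z_\bk$ be independent Bernoulli variables with mean $\pi_0=\lambda/(2d)$, independent of $\sigma$. Let $H_z$ be the function equal to $z_\bk/(4\lambda)$ on cell $\bk$. Write $H_{z,\ell}$ for its $\ell$th margin and $\bar H_z$ for its integral, and set
\[
h_z(\bu)=\max\Bigl\{\frac12,\ \frac34-\sum_{\ell}H_{z,\ell}(u_\ell)+(d-1)\bar H_z\Bigr\}.
\]
Each of the $J$ values of $H_{z,\ell}$ is $J/(4n)$ times a sum of $M/J$ of the $z_\bk$. It has mean $1/(8d)$ and variance $O(J/n)$. By Chebyshev's inequality, all $dJ$ values are at most $1/(4d)$ with probability $1-O(J^2/n)$.

On this event the second entry attains the maximum defining $h_z$, and $f_D=\frac14+H_z+h_z$ is a copula density. We take $f_C=f_D$ under the null hypothesis and $f_C=f_D+\delta_\sigma/4$ under the alternative.

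\emph{Step 2: a more informative experiment.} For each population, suppose that two independent Poisson processes are observed. The \emph{main} process has intensity $n+4nH_z$, to which $n\delta_\sigma$ is added for the first population under the alternative. The \emph{auxiliary} process has intensity $4nh_z$.

On the event of Step 1, superposition gives $\textsf{Poisson}(4n)$ independent points from each of $f_C$ and $f_D$, hence at least $n$ with probability tending to one. It therefore suffices to show that the null and alternative mixtures $\mathbf P$ and $\mathbf Q$ of this experiment satisfy $\TV(\mathbf P,\mathbf Q)\lesssim\kappa^2+o(1)$.

\emph{Step 3: the main processes.} Let $O_\bk$ be the restriction of the two main processes to cell $\bk$, translated to a fixed cell. The pairs $(z_\bk,O_\bk)$ are independent, with a common law $\sP$ under the null hypothesis and $\sQ$ under the alternative. Let $\sP_j,\sQ_j$ be the laws of $O_\bk$ given $z_\bk=j$, and let $\bar\sP,\bar\sQ$ be its marginal laws.

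Given $z_\bk=j$, the number $S$ of points of the first population in the cell is $\textsf{Poisson}(\lambda+j)$. Denoting these points by $\bu_i$, we have
\[
\mathcal L_j:=\frac{\mathrm d\sQ_j}{\mathrm d\sP_j}=\EE_\sigma\prod_{i\le S}\{1+\sigma_\bk a_j\psi_\bk(\bu_i)\},\qquad a_j=\frac{a\lambda}{\lambda+j}.
\]
Thus $\mathcal L_j=1$ if $S\le1$. Expanding the product shows that, under $\sP_j$,
\begin{equation}\label{eq:Lj}
\EE|\mathcal L_j-1|\le\cosh(\lambda a)-1\le\lambda^2a^2,\qquad
\EE(\mathcal L_j-1)^2\le\cosh\{(\lambda+j)a_j^2\}-1\le\frac{\lambda^4a^4}{(\lambda+j)^2}.
\end{equation}
On $\{S\ge2\}$ one has $\mathrm d\sP_0/\mathrm d\sP_1\le e^2\lambda^2$. Since $\bar\sP\ge\pi_0\sP_1$,
\[
\chi^2(\bar\sQ,\bar\sP)\le\frac{2e^2\lambda^2}{\pi_0}\,\EE_{\sP_0}(\mathcal L_0-1)^2+2\pi_0\,\EE_{\sP_1}(\mathcal L_1-1)^2\lesssim\lambda^3a^4 .
\]
By \eqref{eq:sparse}, $\TV(\bar\sP^{\otimes M},\bar\sQ^{\otimes M})\lesssim\kappa^2$.

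\emph{Step 4: the auxiliary processes.} Given $z$, these are independent of the main processes and have the same law $\Gamma_z$ under both hypotheses. Let $\sQ'$ be the law of $(z',O)$ when $O\sim\bar\sQ$ and $z'$ given $O$ is distributed as under $\sP$. Define a law $\mathbf Q'$ for the observations by drawing the $(z_\bk',O_\bk)$ independently from $\sQ'$ and the auxiliary processes from $\Gamma_{z'}$. Then $\mathbf P$ and $\mathbf Q'$ are the images of $\bar\sP^{\otimes M}$ and $\bar\sQ^{\otimes M}$ under the same Markov kernel. Hence $\TV(\mathbf P,\mathbf Q')\lesssim\kappa^2$.

Couple $\sQ$ and $\sQ'$, independently in each cell, by using the same $O_\bk$ and a maximal coupling of $z_\bk$ and $z_\bk'$ given $O_\bk$. By \eqref{eq:Lj},
\[
\PP(z_\bk\ne z_\bk')=\TV(\sQ,\sQ')\le\TV(\sQ,\sP)+\TV(\bar\sP,\bar\sQ)\le\gamma:=\lambda^2a^2 .
\]
Consequently $\EE(H_{z,\ell}-H_{z',\ell})^2\le(J/n)^2\{(M\gamma/J)^2+M\gamma/J\}$ at every point. By Jensen's inequality, the same bound holds for $\bar H_z-\bar H_{z'}$.

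The Kullback--Leibler divergence between Poisson processes with intensities $g$ and $g'$ is at most $\int(g-g')^2/g'$. Since $h_{z'}\ge1/2$, Pinsker's inequality and \eqref{eq:sparse} give
\[
\TV(\mathbf Q,\mathbf Q')^2\le\EE\TV(\Gamma_z,\Gamma_{z'})^2\lesssim n\,\EE\|h_z-h_{z'}\|_2^2\lesssim\frac{(M\gamma)^2+JM\gamma}{n}\le\kappa^4+o(1).
\]
The triangle inequality gives the bound required in Step 2.\qed

\subsection{Proof of Proposition~\ref{prop:level}}

Almost surely, the placements are unchanged when $\bm X_i$ and $\bm Y_i$ are replaced by $\bm U_i$ and $\bm V_i$. The law of \eqref{eq:est} therefore depends only on the copula. If $C=D$, the $Z_a$ are independent and symmetric. Given the orbit of $(Z_1,\dots,Z_N)$ under sign changes, $Q_m(\bm 1)$ is then distributed as $Q_m(\bm\xi)$ with $\bm\xi$ uniform, which proves the first claim. For the same reason $Q_m(\bm 1),Q_m(\bm\xi^{(1)}),\dots,Q_m(\bm\xi^{(H)})$ are exchangeable, which proves the second.\qed

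\subsection{Proof of Lemma~\ref{lem:cov}}

The implied constants in this proof depend only on $d,t,L$. By \citet{Der81}, $\cM_m$ is self-adjoint on $L^2[0,1]$, and the Legendre polynomial of degree $j$ is an eigenfunction with eigenvalue
\[
\lambda_{j,m}=\prod_{i=1}^j\frac{m+1-i}{m+1+i},
\]
which is zero for $j>m$. These eigenvalues are nondecreasing in $m$. The inequalities $1-2y\le(1-y)/(1+y)\le e^{-2y}$ for $y\in[0,1]$ give
\begin{equation}\label{eq:eig}
1-\frac{j(j+1)}{m+1}\le\lambda_{j,m}\le e^{-j(j+1)/(m+1)},\qquad\operatorname{tr}\cM_m\lesssim\sqrt m .
\end{equation}

On the uniform scale, a reference group cuts $[0,1]$ into intervals $I_0,\dots,I_m$, and $\PP(u\in I_k)=P_{k,m}(u)$. Define the random operator $\cR g=\sum_ke_{k,m}\int_{I_k}g$, so that $\EE\cR=\cM_m$. Let $\cR_\ell$ be this operator for group $\ell$, acting on coordinate $\ell$. The $\cR_\ell$ are independent, and the conditional mean of $\widehat f$ given groups $1,\dots,d$ is $\cR_1\cdots\cR_df$. This gives the formula for $\EE\widehat f$.

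Write $\operatorname{Cov}(\widehat f)=\Sigma_1+\Sigma_2$, where $\Sigma_1$ is the mean of the conditional covariance and $\Sigma_2$ is the covariance of the conditional mean.

\emph{Step 1: sampling noise.} Each value $\bk$ of the vector of placements has probability at most $L(m+1)^{-d}$. Put $e_\bk(\bu)=\prod_\ell e_{k_\ell,m}(u_\ell)$. In the order of positive operators,
\begin{equation}\label{eq:S1}
0\le\Sigma_1\le\frac{L}{m(m+1)^d}\sum_\bk e_\bk\otimes e_\bk=\frac Lm\,\cM_m^{\otimes d}.
\end{equation}
By \eqref{eq:eig}, $\|\Sigma_1\|_\HS\lesssim m^{d/4-1}$.

\emph{Step 2: one reference group.} We claim that
\begin{equation}\label{eq:onedim}
\EE\|\cR g\|_2^2\le2\|g\|_2^2,\qquad
\EE\|(\cR-\cM_m)g\|_2^2\lesssim m^{-1/2}\|g\|_\infty^2+\langle g,(I-\cM_m)g\rangle .
\end{equation}
Given $u\in I_k$, the mean length of $I_k$ is $u/(k+1)+(1-u)/(m+1-k)$. Hence
\[
(m+1)\,\EE\bigl[|I_k|\,\II(u\in I_k)\bigr]=P_{k+1,m+1}(u)+P_{k,m+1}(u).
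\]
Jensen's inequality gives $\|\sum_ka_ke_{k,m}\|_2^2\le(m+1)\sum_ka_k^2$. Together with the Cauchy--Schwarz inequality on each $I_k$, this yields, for any constants $g_k$,
\begin{equation}\label{eq:resid}
\EE\Bigl\|\sum_ke_{k,m}\int_{I_k}(g-g_k)\Bigr\|_2^2\le\sum_{k=0}^m\int_0^1(P_{k+1,m+1}+P_{k,m+1})(g-g_k)^2 .
\end{equation}
The choice $g_k=0$ proves the first claim.

Now let $g_k$ and $v_{k,m}$ be the mean and variance of $g$ under the density $e_{k,m}$. Note that $\sum_kv_{k,m}/(m+1)=\langle g,(I-\cM_m)g\rangle$. Under $e_{k,m}$, the ratio $e_{k+1,m+1}(u)/e_{k,m}(u)=(m+2)u/(k+1)$ has variance $(m+1-k)/\{(k+1)(m+3)\}\le1$. The mean of $g$ under $e_{k+1,m+1}$ is therefore within $v_{k,m}^{1/2}$ of $g_k$. By reflection, so is its mean under $e_{k,m+1}$. The right side of \eqref{eq:resid} is thus at most
\[
\frac1{m+2}\sum_{k=0}^m(v_{k+1,m+1}+v_{k,m+1}+2v_{k,m})\le4\langle g,(I-\cM_m)g\rangle,
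\]
where we used $\cM_{m+1}\ge\cM_m$.

The remaining part of $\cR g$ is $\sum_ke_{k,m}g_k|I_k|$. The lengths $|I_k|$ are uniformly distributed on the simplex, so their covariance matrix is at most $\{(m+1)(m+2)\}^{-1}$ times the identity. The total variance of this part is at most
\[
\frac{\|g\|_\infty^2\sum_k\|e_{k,m}\|_2^2}{(m+1)(m+2)}=\frac{\|g\|_\infty^2\operatorname{tr}\cM_m}{m+2}\lesssim m^{-1/2}\|g\|_\infty^2 .
\]
This proves \eqref{eq:onedim}.

\emph{Step 3: all reference groups.} Let $\cM_{(\ell)}$ denote $\cM_m$ acting on coordinate $\ell$. Operators on different coordinates commute, so
\[
\cR_1\cdots\cR_d-\cM_m^{\otimes d}=\sum_{\ell=1}^d\cM_{(1)}\cdots\cM_{(\ell-1)}\,\cR_{\ell+1}\cdots\cR_d\,(\cR_\ell-\cM_{(\ell)}).
\]
Let $f_{\bm j}$ be the coefficients of $f$ in the orthonormal tensor Legendre basis. Using independence, applying \eqref{eq:onedim} along lines parallel to the axes, and then using \eqref{eq:eig}, we obtain
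\[
\|\Sigma_2\|_\HS\le\operatorname{tr}\Sigma_2\lesssim m^{-1/2}+\sum_{\bm j}\min\{1,|\bm j|_\infty^2/m\}\,f_{\bm j}^2 .
\]
Put $t'=\min(t,1/2)$. Then $\sum_{|\bm j|_\infty>J}f_{\bm j}^2\lesssim J^{-2t'}$, by (B1) if $t>0$ and trivially if $t=0$. Summing over dyadic ranges of $|\bm j|_\infty$ gives $\|\Sigma_2\|_\HS\lesssim m^{-t'}$. Since $d\ge2$, we have $d_*=\max\{d,4(1-t')\}$, and the lemma follows.\qed

\subsection{Proof of Theorem~\ref{thm:bern}}

The implied constants in the proof of (i) do not depend on $\alpha$. Let $\mu=\EE Z_1$, $\Sigma=\operatorname{Cov}(Z_1)$ and $\sigma=\|\Sigma\|_\HS$. We first show that the power is at least $1-\beta$ if $\mu\ne0$ and
\begin{equation}\label{eq:power}
N\ge A_0x,\qquad\|\mu\|_2^2\ge A_0x\sigma/N,
\end{equation}
where $A_0\ge2$ depends only on $\beta$.

Given the data, $Q_m(\bm\xi)$ is a polynomial of degree two in uniform signs, with second moment $V^2=2\sum_{a\ne b}\langle Z_a,Z_b\rangle^2$. For $y\ge2$, its $L^y$ norm is at most $(y-1)V$ \citep[Theorem 9.21]{OD14}. Markov's inequality with $y=1+x$ shows that $\widehat p_m\le\alpha$ whenever $Q_m(\bm 1)>exV$. Direct computation gives
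\begin{gather*}
\EE Q_m(\bm 1)=N(N-1)\|\mu\|_2^2,\qquad \EE V^2\le2N^2(\sigma+\|\mu\|_2^2)^2,\\
\Var Q_m(\bm 1)=4N(N-1)^2\langle\mu,\Sigma\mu\rangle+2N(N-1)\sigma^2\le4N^3\sigma\|\mu\|_2^2+2N^2\sigma^2 .
\end{gather*}
Divide $Q_m(\bm 1)$ and $exV$ by $N^2\|\mu\|_2^2$. Under \eqref{eq:power}, the first quotient has mean at least $1/2$ and variance at most $6/A_0$, and the second has mean at most $2\sqrt2e/A_0$. For large $A_0$, with probability at least $1-\beta$ the first exceeds $1/4$ and the second does not. This proves the claim.

By Lemma~\ref{lem:cov}, $\mu=\cM_m^{\otimes d}\delta$ and $\sigma/N\lesssim m^{d_*/4}/n$. By \eqref{eq:eig}, $\lambda_{j,m}\ge1/2$ for $j\le\sqrt m/2$. Hence (B1) gives
\begin{equation}\label{eq:bias}
\|\mu\|_2\ge2^{-d}\bigl(\|\delta\|_2-A'm^{-s/2}\bigr)
\end{equation}
for some $A'=A'(d,s,L)$. For $m<4$ this is trivial, because $\|\delta\|_2\le L$. The conditions in (i) thus imply \eqref{eq:power} when $A$ is large.

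Since $t\le s$, we have $4s+d_*\ge4$. The order in (ii) is therefore admissible in (i) for large $n$, and (ii) follows.

In (iii), the level follows from Proposition~\ref{prop:level} and a union bound. For the power, apply (i) at level $\alpha/j_n$, for which $x\asymp\log\log n$, and take for $m$ the largest power of two not exceeding $(n/x)^{4/(4s+d_*)}/A$.\qed

\subsection{Proof of Theorem~\ref{thm:align}}

Let $\eta=\min(\alpha,\beta)/3$. The choice of $J$ gives $J^{-s}\asymp r_n$ and
\begin{equation}\label{eq:J}
\frac{\sqrt M}{\nu}+\frac{J^2}{\nu}+\frac M{\nu^{3/2}}\lesssim r_n^2,\qquad\text{hence}\qquad(1+M/\nu)\,\tau\lesssim r_n^2 .
\end{equation}
In particular, $J/\sqrt\nu$ is bounded by a negative power of $n$.

\emph{Step 1: the true correction.} Consider one coordinate of part $0$ of one sample, on the uniform scale. Let $\zeta_1<\dots<\zeta_\nu$ be its order statistics, with $\zeta_0=0$ and $\zeta_{\nu+1}=1$, and put $\vartheta^*(j)=\zeta_j-j/(\nu+1)$. The Dvoretzky--Kiefer--Wolfowitz inequality gives $\EE\max_j|\vartheta^*(j)|^2\lesssim1/\nu$, which also bounds $\EE|\widehat{\vartheta^*}(0)|^2$.

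The cyclic increments of $\vartheta^*$ are the centred spacings. From the covariance of the spacings, for $r\ne0$,
\[
\EE|\widehat{\vartheta^*}(r)|^2=\frac{1}{(\nu+1)^2(\nu+2)\,|e^{2\pi\mathrm ir/(\nu+1)}-1|^2}\le\frac1{16r^2\nu}.
\]
The largest spacing exceeds $\nu^{-3/4}$ with probability at most $(\nu+1)(1-\nu^{-3/4})^\nu$, which tends to zero.

Let $\theta^*$ collect the $2d$ functions $\vartheta^*$. By Markov's inequality we can fix $B\ge1$ so that, for large $n$ and with probability at least $1-\eta$, the correction $\theta^*$ lies in $\Theta_B$ and all spacings are at most $\nu^{-3/4}$. Condition on part $0$ and assume this event. Every remaining observation then satisfies
\begin{equation}\label{eq:close}
|\widehat{\bm U}{}^{\theta^*}-\bm U|_\infty\le\nu^{-3/4},\qquad
|\widehat{\bm U}{}^{\theta}-\bm U|_\infty\le3B/\sqrt\nu\le1/J\quad\text{for all }\theta\in\Theta_B,
\end{equation}
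and the same holds in the second sample. Note that $0\in\Theta_B$.

\emph{Step 2: the weights.} Let $E_\bk=\{\bu\in\RR^d:|\bu-\bk/J|_\infty\le2/J\}$ and $p_\bk=C(E_\bk)+D(E_\bk)$. Each point lies in at most $5^d$ of these cubes, so $\sum_\bk p_\bk\lesssim1$. By \eqref{eq:close}, $N_\bk$ counts every observation of part $1$ whose $\bm U$ or $\bm V$ lies in $E_\bk$. For $S\sim\textsf{Binomial}(\nu,p)$ one has $\EE(1+S)^{-2}\le2/(\nu p)^2$. Therefore
\[
\EE w_\bk^2\lesssim\min(\nu\wedge M,\,1/p_\bk)^2 .
\]
By Markov's inequality, with probability at least $1-\eta$,
\begin{equation}\label{eq:weights}
\sum_\bk w_\bk p_\bk^2\lesssim1,\qquad\sum_\bk w_\bk^2p_\bk^3\lesssim1,\qquad\sum_\bk w_\bk^2p_\bk^2\lesssim\nu\wedge M,\qquad\sum_\bk w_\bk^{-1}\lesssim1+M/\nu .
\end{equation}
The last bound always holds. From now on, condition also on part $1$ and assume \eqref{eq:weights}. Put
\[
\mu_\bk(\theta)=\EE\Delta_\bk^{(2)}(\theta),\qquad\Lambda(\theta)=\EE W(\theta)=\sum_\bk w_\bk\mu_\bk(\theta)^2 .
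\]

\emph{Step 3: a variance bound.} Call $g=(g_{1\bk},g_{2\bk})_\bk$ \emph{admissible} if these complex functions are bounded in modulus by the indicator of $E_\bk$. Let $\Delta_\bk^{(a)}[g]$ be the average of $g_{1\bk}(\bm U)$ minus the average of $g_{2\bk}(\bm V)$ over part $a$. Its mean $\mu_\bk[g]$ has modulus at most $p_\bk$. The bounded overlap of the cubes gives, for any constants $c_\bk$,
\[
\Var\Bigl(\sum_\bk c_\bk\Delta_\bk^{(a)}[g]\Bigr)\le\frac{5^d}\nu\sum_\bk|c_\bk|^2p_\bk .
\]
For admissible $g$ and $g'$, let $W[g,g']=\sum_\bk w_\bk\Delta_\bk^{(2)}[g]\Delta_\bk^{(3)}[g']$. Condition on part $3$, and apply the last inequality to the conditional variance and to the conditional mean. This yields
\begin{equation}\label{eq:var}
\Var W[g,g']\lesssim\frac1{\nu^2}\sum_\bk w_\bk^2p_\bk^2+\frac1\nu\sum_\bk w_\bk^2p_\bk\bigl(|\mu_\bk[g]|^2+|\mu_\bk[g']|^2\bigr)\lesssim\frac1\nu .
\end{equation}

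\emph{Step 4: uniform control of the noise.} We show that, with probability at least $1-\eta$,
\begin{equation}\label{eq:unif}
|W(\theta)-\Lambda(\theta)|\le\tfrac12\Lambda(\theta)+O(\tau)\quad\text{uniformly in }\theta\in\Theta .
\end{equation}
By \eqref{eq:close}, the functions defining $W(\theta)$ are admissible. By \eqref{eq:weights}, $\max_\bk w_\bk p_\bk\lesssim\sqrt{\nu\wedge M}$. The first inequality in \eqref{eq:var} then gives
\begin{equation}\label{eq:var0}
\Var W(0)\lesssim\frac{\nu\wedge M}{\nu^2}+\frac{\sqrt{\nu\wedge M}}{\nu}\,\Lambda(0).
\end{equation}
If $M\le\nu$, Chebyshev's inequality yields \eqref{eq:unif}.

Suppose that $M>\nu$. Fix an integer $R\ge1$, depending only on $d$ and $s$, such that $\nu(J/\sqrt\nu)^R\le\nu^{-1/2}$ for large $n$. Taylor's formula gives, uniformly in $\theta\in\Theta_B$,
\[
q_\bk(\widehat{\bm U}{}^\theta)=\sum_{|\bm\gamma|<R}\frac{J^{-|\bm\gamma|}\partial^{\bm\gamma}q_\bk(\widehat{\bm U}{}^0)}{\bm\gamma!}\prod_{\ell=1}^d\{J\theta_{1\ell}(K_\ell)\}^{\gamma_\ell}+O\bigl((J/\sqrt\nu)^R\bigr)\,\II(\bm U\in E_\bk),
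\]
and similarly for the second sample. The functions $J^{-|\bm\gamma|}\partial^{\bm\gamma}q_\bk(\widehat{\bm U}{}^0)$ are bounded and vanish unless $\bm U\in E_\bk$. Since $w_\bk\le\nu$ and the cubes have bounded overlap, the remainders change $W(\theta)$ and $\Lambda(\theta)$ by $O(\nu^{-1/2})$.

Replace each factor $\vartheta(K_\ell)$ in the main terms by $\sum_r\widehat\vartheta(r)e^{2\pi\mathrm irK_\ell/(\nu+1)}$. Up to the remainders, $W(\theta)-\Lambda(\theta)$ becomes a linear combination, with boundedly many bounded coefficients, of terms
\[
J^j\sum_{r_1,\dots,r_j}\widehat\vartheta_1(r_1)\cdots\widehat\vartheta_j(r_j)\,\Xi(r_1,\dots,r_j),\qquad0\le j\le2R-2 .
\]
Here each $\vartheta_i$ is a specified component of $\theta$. Each $\Xi(r_1,\dots,r_j)$ has the form $W[g,g']-\EE W[g,g']$ with admissible $g,g'$ that do not depend on $\theta$. By \eqref{eq:Theta} and the Cauchy--Schwarz inequality, the supremum over $\Theta_B$ of the modulus of such a term is at most
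\[
\Bigl(JB\sqrt{\frac{\log\nu}{\nu}}\Bigr)^j\Bigl\{\sum_{r_1,\dots,r_j}\frac{|\Xi(r_1,\dots,r_j)|^2}{(1+|r_1|)\cdots(1+|r_j|)}\Bigr\}^{1/2}.
\]
By \eqref{eq:var}, the expectation of this bound is $\lesssim(J\log\nu/\sqrt\nu)^j\nu^{-1/2}\lesssim\nu^{-1/2}$. Markov's inequality gives \eqref{eq:unif}.

\emph{Step 5: the level.} The Lipschitz constant of $q_\bk$ is $O(J)$. Hence \eqref{eq:close} implies
\begin{equation}\label{eq:mu}
\Bigl|\mu_\bk(\theta)-\int q_\bk\dd(C-D)\Bigr|\lesssim J\nu^{-1/2}p_\bk\quad\text{for all }\theta\in\Theta_B,
\end{equation}
and for $\theta=\theta^*$ the factor $\nu^{-1/2}$ can be replaced by $\nu^{-3/4}$.

If $C=D$, then \eqref{eq:weights} gives $\Lambda(0)\lesssim J^2/\nu$ and $\Lambda(\theta^*)\lesssim J^2\nu^{-3/2}\le\nu^{-1/2}$. Whether or not $M\le\nu$, it follows that $\min_\Theta\Lambda\lesssim\tau$. By \eqref{eq:unif}, we can fix $A_1$ so that $\min_\Theta W\le A_1\tau$ with unconditional probability at least $1-3\eta$.

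\emph{Step 6: the power.} We first show that Assumption~\ref{ass:diff} with $p=1$ implies
\begin{equation}\label{eq:bins}
\sum_\bk\Bigl|\int q_\bk\delta\Bigr|\ge\tfrac12\|\delta\|_1-O(J^{-s}).
\end{equation}
Let $g$ approximate $\delta$ as in (B2), on the grid of mesh $1/\lfloor cJ\rfloor$, and extend $g$ by zero to $\RR^d$. By the equivalence of norms on polynomials of bounded degree, its distributional gradient satisfies $|\nabla g|(\RR^d)\lesssim cJ\|g\|_1$, with a constant independent of $c$. Put $\bar g_\bk=\int_{\RR^d}q_\bk g/\int_{\RR^d}q_\bk$. The Poincar\'e inequality on a cube gives $\int q_\bk|g-\bar g_\bk|\lesssim J^{-1}|\nabla g|(E_\bk)$. Since the $q_\bk$ sum to one on $[0,1]^d$,
\[
\|g\|_1=\sum_\bk\int q_\bk|g|\le\sum_\bk\Bigl|\int q_\bk g\Bigr|+O(c)\|g\|_1 .
\]
Fix $c$ so that the last term is at most $\|g\|_1/2$. Then \eqref{eq:bins} follows from $\|\delta-g\|_1\lesssim J^{-s}$.

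Now let $(C,D)\in\cA_1(A_2r_n)$ with $A_2$ large. By \eqref{eq:J}, \eqref{eq:mu} and \eqref{eq:bins}, $\sum_\bk|\mu_\bk(\theta)|\ge A_2r_n/4$ for every $\theta\in\Theta$. The Cauchy--Schwarz inequality and \eqref{eq:weights} give
\[
\Lambda(\theta)\ge\frac{(\sum_\bk|\mu_\bk(\theta)|)^2}{\sum_\bk w_\bk^{-1}}\gtrsim\frac{A_2^2r_n^2}{1+M/\nu}\gtrsim A_2^2\tau ,
\]
with constants independent of $A_2$. By \eqref{eq:unif}, for large $A_2$ the test rejects with probability at least $1-3\eta$.\qed

\subsection{Proof of Theorems~\ref{thm:TV} and~\ref{thm:L2}}

The lower bounds follow from Lemmas~\ref{lem:margin} and~\ref{lem:known}. Here we use that $n^{-3s/(4s+2d)}$ is at most $n^{-2s/(4s+d)}$ when $4s\ge d$, and at most $n^{-2s/(4s+4)}$ when $d\le3$. The upper bounds for $\rho_1^*$ and $\rho_2^*$ follow from Theorem~\ref{thm:align}, Proposition~\ref{prop:level} and Theorem~\ref{thm:bern}(ii). It remains to bound the rates with known margins from above.

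For $\rho_2^\circ$, use blocks of one observation, draw $K_\ell\sim\textsf{Binomial}(m,U_\ell)$ independently, and take $\widehat f(\bu)=\prod_\ell e_{K_\ell,m}(u_\ell)$. Its mean is $\cM_m^{\otimes d}f$. As in \eqref{eq:S1}, its covariance is at most $L\cM_m^{\otimes d}$. Thus $N=n$ and $\sigma\lesssim m^{d/4}$, and the sign test has level $\alpha$ by symmetry. The bound follows from \eqref{eq:power} and \eqref{eq:bias} with $m\asymp n^{4/(4s+d)}$.

For $\rho_1^\circ$, use the test of Section~\ref{sec:align} with $\bm U_i$ and $\bm V_i$ in place of the pseudo-observations. Take $\Theta=\{0\}$, $\tau=\sqrt{\nu\wedge M}/\nu$ and $J^{-s}\asymp n^{-2s/(4s+d)}+n^{-3s/(4s+2d)}$. Then $(1+M/\nu)\tau\lesssim J^{-2s}$. Step 1 is not needed, the left side of \eqref{eq:mu} is zero, and \eqref{eq:unif} follows from \eqref{eq:var0} for every $M$. The rest of the proof is unchanged.\qed

\subsection{Proof of Proposition~\ref{prop:comp}}

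Choose $J$ with $\rho_n=o(J^{-s})$ and $J^{-s-d}=o(n^{-1/2})$. Let $C^{(n)}$ have density $1+\delta_\sigma$ as in \eqref{eq:bumps}, with all signs positive and $\kappa$ small. For large $n$, the pair $(C^{(n)},\Pi)$ lies in both classes, and $\sup|C^{(n)}-\Pi|\le aJ^{-d}=o(n^{-1/2})$.

The lower orthants form a uniform Donsker class, so the empirical process of the $\bm U_i$ converges weakly to the $\Pi$-Brownian bridge \citep[Section 2.8]{VW96}. By the last bound, it may be centred at $\Pi$. The map from a distribution function to its copula is Hadamard differentiable at $\Pi$, tangentially to the continuous functions that vanish on the lower faces and at $\bm1$ \citep[Theorem 2.4]{BV13}. Hence the first empirical copula process, centred at $\Pi$, has the same continuous limit as under $C=\Pi$. The usual versions of the empirical copula differ by at most $d/n_1$, so the choice among them is immaterial.

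The Bernstein operators fix $\Pi$, are contractions for the supremum norm, and converge to the identity on continuous functions. Therefore $\mathbb F_n$ has the same limit as under $C=D=\Pi$, and the pooled estimator converges uniformly in probability to $\Pi$. The map $(g,\mu)\mapsto\int g^2\dd\mu$ is continuous for uniform convergence of continuous functions and weak convergence of probability measures. The continuous mapping theorem now applies to all three statistics.\qed

\end{document}
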